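# Online Embedding of Adaptive Document Streams with Nearly Optimal Dimension and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the dimension and the memory needed to embed a stream of $n$ documents online, preserving all inner products up to a small constant, when each document may depend on the images of the earlier ones.

Constant memory is impossible. A single attack shows that every embedding of $\mathbb R^d$ into fewer than $c\min(n,d)$ dimensions needs $\Omega(n)$ bits, even if it is nonlinear, changes over time and has unlimited secret randomness. Conversely, we construct an embedding with $(\log n)^{1+o(1)}$ dimensions and $n\operatorname{polylog}(nd)$ bits. Its dimension exceeds the offline optimum by a factor that depends only on the accuracy and on $\log^* n$.

The same dimension can be reached deterministically, and the optimal memory is then of order $nd$ up to a similar factor. A variant preserves any fixed power $\alpha<1$ of all distances within relative error $\epsilon$, with no dependence on the aspect ratio.

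## 1. INTRODUCTION

A classifier for text streams must represent each document on arrival, without knowing what comes next. Ñanculef et al. (2016) proposed a system, called clashing, that hashes each document into a low-dimensional space and assigns it to the nearest of a few prototypes. Their aim is an online embedding that retains the geometry of the word space while using constant memory.

The analysis of such systems assumes that the documents are independent of the hash function. This assumption can fail as soon as the output of the system influences its input. In this paper we ask whether a faithful online embedding still exists under such feedback, and what it costs.

*1.1. Context of this Research*

*1.1.1. Online Dimension Reduction*

A random linear map into $O(\epsilon^{-2}\log n)$ dimensions preserves the geometry of $n$ points fixed in advance (Johnson and Lindenstrauss, 1984). Feature hashing is a fast version of this idea (Weinberger et al., 2009). However, an observer of a linear map into $\mathbb R^m$ can find a vector in its kernel after $m+1$ rounds.

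Nonlinear extensions allow limited adaptivity. Terminal embeddings preserve the distances from an arbitrary new point to a fixed set, but not the distances between new points (Narayanan and Nelson, 2019). The closest earlier work is that of Mahabadi et al. (2018), whose outer extensions add a whole batch of points at the price of a factor of about three in distortion. After $r$ batches their bound is exponential in $r$, and a stream consists of $n$ batches.

*1.1.2. Adaptive Streams*

Linear sketches can be attacked even when only their estimates are visible (Hardt and Woodruff, 2013; Cohen and Stemmer, 2026). This includes the hashing trick (Cohen et al., 2023). On the other hand, Gribelyuk et al. (2026) showed that an algorithm with evolving state can track a Euclidean norm under feedback in polylogarithmic space. One might therefore hope that a small state also suffices to protect an embedding. We show that it does not.

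*1.2. Novelty and Contributions*

Our main result is a nearly complete description of the trade-off between dimension and memory. Put

$$Q=Q(n,\epsilon)=\exp\exp\big(C^{\log^* n}/\epsilon^2\big),$$

where $C$ is an absolute constant and $\log^*$ is the iterated logarithm. For fixed $\epsilon$, this grows more slowly than any fixed iterate of the logarithm.

- Every embedding with dimension $m\le d/C$ and $S$ bits of memory is broken by $O(S+m)$ documents (Theorem 2).
- Dimension $Q\log n$ and memory $Qn\log^9(nd)$ suffice simultaneously (Theorem 1).
- A deterministic embedding reaches the same dimension with $O(nd\log Q)$ bits, and $\Omega(nd)$ bits are necessary (Theorem 3).
- Distances at all scales can be recovered within relative error $\epsilon$ from a deterministic online embedding with $(\log n)^{1+o(1)}$ dimensions (Theorem 4).

*1.3. Practical Implications of this Research*

A system that publishes its representations cannot combine low dimension, bounded memory and a worst-case guarantee under feedback. If it gives up bounded memory, a short secret sketch of each document is enough. Our constructions establish what is possible in principle. Their dependence on $\epsilon$ and their running times are not practical.

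*1.4. Organization of this paper*

Section 2 defines the model. Section 3 describes the embedding and section 4 states the guarantees and lower bounds. Section 5 discusses further related work and section 6 concludes. Proofs are collected in the appendix.

## 2. PROBLEM STATEMENT AND BACKGROUND

Logarithms are in base two and $[n]=\{1,\dots,n\}$. Intervals are intervals of integers. The letters $c,C$ denote positive absolute constants. We assume $n\ge2$ and $0<\epsilon\le1/2$.

*2.1. Online Embedding*

Documents are vectors $x_1,\dots,x_n$ in the unit ball of $\mathbb R^d$. An *embedder* with dimension $m$ and memory $S$ keeps a state of $S$ bits and has a secret read-only random string. At round $t$ it computes an image $y_t\in\mathbb R^m$ and a new state from $t$, $x_t$, the old state and the random string. This computation may be any measurable function, so only the state carried between rounds is charged. Images cannot be revised or read back.

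A run is *$\epsilon$-faithful* if

$$|\langle y_a,y_b\rangle-\langle x_a,x_b\rangle|\le\epsilon\qquad\text{for all }a,b\in[n],$$

including $a=b$.

*2.2. The Adaptive Stream Setting*

The stream is produced by an *adversary*, which chooses $x_t$ after seeing $y_1,\dots,y_{t-1}$. It knows the algorithm and has unlimited computing power, but it sees neither the state nor the random string. A deterministic embedder is required to be faithful on every stream.

*2.3. Random Projections and Lipschitz Extension*

We use two known results.

**Fact 1** (Johnson and Lindenstrauss, 1984; Clarkson and Woodruff, 2009). *Let $\theta,p\in(0,1/2]$ and $k\ge C\theta^{-2}\log(1/p)$. Let $A$ be a $k\times d$ matrix whose entries are either independent $N(0,1/k)$ variables or $C\log(1/p)$-wise independent uniform signs $\pm1/\sqrt k$. For fixed $u,v$, with probability at least $1-p$,*

$$|\langle Au,Av\rangle-\langle u,v\rangle|\le\theta\|u\|\|v\|.$$

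*The sign matrix can be generated from a seed of $O(\log(1/p)\log(kd))$ bits.*

**Fact 2** (Kirszbraun, 1934). *A Lipschitz map from a subset of a Hilbert space to $\mathbb R^m$ extends to the whole space with the same Lipschitz constant.*

## 3. THE EMBEDDING SYSTEM

A projection chosen at round $s$ can be made accurate on all combinations of $x_1,\dots,x_s$ whose coefficients have small $\ell_1$ norm. The system therefore chooses a new projection at every round. It splits each document into parts according to the time at which they became expressible by such combinations, and sends each part through projections chosen at or after that time.

The difficulty is coordination. Two documents that share a part must use nearly the same projections for it, and each document may use only a few projections.

The system needs only a symmetric array of estimates

$$|\tilde G_{ia}-\langle x_i,x_a\rangle|\le\delta, \tag{1}$$

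where $\tilde G_{ia}$, for $i\le a$, is fixed at round $a$. The parameters $R,D,\delta$ are set in section 3.5. All ties are broken by a fixed rule.

---
**Algorithm 1:** Round $a$ of the embedding system.

1. Obtain $\tilde G_{ia}$ for $i\le a$ (section 3.4).
2. Decompose $x_a$ in time (section 3.1).
3. Select rounds for each part (section 3.2).
4. Choose the projection of round $a$ and output $y_a$ (section 3.3).
---

*3.1. Decomposing a Document in Time*

Let $\mathcal H=(\mathbb R^d)^R$, with inner product $\frac1R\sum_{j=1}^R\langle u^j,v^j\rangle$. We identify $x\in\mathbb R^d$ with $(x,\dots,x)$. For $t<a$, the $j$-th component of $P_t(a)\in\mathcal H$ will be an approximate solution $\sum_i\lambda_ix_i$ of the lasso problem (Tibshirani, 1996)

$$\min_\lambda\ \Big\|x_a-\sum_{i\le t}\lambda_ix_i\Big\|^2+2^{1-j}\|\lambda\|_1. \tag{2}$$

We set $P_0(a)=0$, and $P_t(a)=x_a$ for $t\ge a$. For an interval $I=(s,t]$ write $\Delta_a(I)=P_t(a)-P_s(a)$. Averaging over the $R$ penalties makes these increments almost orthogonal.

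**Lemma 1.** *Suppose $\delta\le4^{-R-2}R^{-2}$. At round $a$ one can compute from $\tilde G$ the coefficients of the vectors $P_t(a)$, and a measure $\mu_a$ on $[a]$ with total mass at most $2$ and $\mu_a\{a\}\ge1$, such that:*

1. *each component of $P_t(a)$ is a combination of $x_1,\dots,x_t$ with coefficients of $\ell_1$ norm at most $2^R$;*
2. *$|\langle\Delta_a(I),\Delta_b(J)\rangle|\le C/R$ for all $a,b$ and all disjoint intervals $I,J$;*
3. *$\|\Delta_a(I)\|^2\le\mu_a(I)+C/R$ for every interval $I$.*

*3.2. The Selector*

We identify a probability distribution on $[n]$ with its distribution function.

**Lemma 2.** *There are a number $K$ with $8\le K\le C^{\log^*n}$ and a map $\pi$ from distribution functions on $[n]$ to probability vectors on $[n]$ such that:*

1. *$\pi(F)$ has at most $K$ atoms, all lying between the first and the last atom of $F$, inclusive;*
2. *$\|\pi(F)-\pi(F')\|_1\le K\|F-F'\|_\infty$.*

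Let $N_a$ be the integer-valued measure on $[n]$ with $N_a[1,s]=\lfloor2^D\mu_a[1,s]\rfloor$. For $t\le a$ define

$$F_{a,t}(s)=\min\Big\{1,\frac{\log(1+N_a[t,s])}{D}\Big\},\qquad w_a(t)=\sqrt{\pi(F_{a,t})}\in\mathbb R^n. \tag{3}$$

Here $N_a[t,s]=0$ for $s<t$, and the square root is taken entrywise. For $t>a$ put $w_a(t)=0$.

Since $N_a\{a\}\ge2^D$, the distribution $F_{a,t}$ is supported in $[t,a]$. Hence $w_a(t)$ is a unit vector supported in $[t,a]$. The logarithm in (3) makes it insensitive to constant factors in $N_a$.

Cutting $[n]$ just after each atom of $N_a$ gives at most $2^{D+2}$ intervals, which we call the *pieces* of $a$. The function $w_a$ is constant on each piece.

*3.3. The Mapper*

Define

$$\Phi_a=\sum_{I\text{ a piece of }a}w_a(I)\otimes\Delta_a(I)\ \in\ \mathbb R^n\otimes\mathcal H. \tag{4}$$

For $i\le s$ and $j\le R$, let $u_{s,j,i}=e_s\otimes(0,\dots,x_i,\dots,0)$, with $x_i$ in position $j$. The vector $w_a(I)$ is supported in $[\max I,a]$. So Lemma 1(1) expands (4) as

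$$\Phi_a=\sum_{i\le s\le a}\ \sum_{j\le R}c^a_{s,j,i}\,u_{s,j,i},\qquad\|c^a\|_1\le B:=2^{D+3}KR\,2^R. \tag{5}$$

At round $s$ the system chooses vectors $v_{s,j,i}\in\mathbb R^m$ satisfying

$$\Big|\langle v_{s,j,i},v_{s',j',i'}\rangle-\mathbf 1[s=s',j=j']\,\tilde G_{ii'}/R\Big|\le2\delta \tag{6}$$

for all $s'\le s$ and all remaining indices. The output at round $a$ is

$$y_a=\sum_{i\le s\le a}\ \sum_{j\le R}c^a_{s,j,i}\,v_{s,j,i}. \tag{7}$$

*3.4. The Memory Engine*

The estimates (1) must be obtained without storing the documents, and remembered without storing $n^2$ numbers. The next two lemmas do this.

**Lemma 3.** *A vector $z$ in the unit ball of $\mathbb R^d$ can be replaced by a randomized data structure of $O(\delta^{-6}\log^9(nd/\delta))$ bits, updated at each query, with the following guarantee. With probability at least $1-n^{-2}$, it returns $\langle z,x\rangle$ within $\delta$ for each of $n$ adaptively chosen queries $x$ in the unit ball.*

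**Lemma 4.** *Given estimates of the inner products $\langle x_i,x_a\rangle$ within $\delta/3$, arriving in a fixed order, a deterministic procedure produces estimates satisfying (1). All estimates produced so far can be recovered from a record of $O(\delta^{-3}n\log^2n)$ bits.*

*3.5. Complexities*

For a large absolute constant $C_1$, set

$$\Lambda=\frac{C_1}{\epsilon^2},\quad D=\Big\lceil\frac{C_1K\log\Lambda}{\epsilon}\Big\rceil,\quad R=\Big\lceil\frac{C_14^D}{\epsilon^2}\Big\rceil,\quad\delta=\frac{\epsilon}{16B^2},\quad m=\Big\lceil\frac{C_1\log(nR)}{\delta^2}\Big\rceil.$$

The hypothesis of Lemma 1 holds because $B\ge R2^R$. Moreover $1/\delta\le\exp\exp(O(D))$. Thus any fixed power of $1/\delta$ is at most $Q$ once the constant in $Q$ is large enough. In particular $m\le Q\log n$.

## 4. THEORETICAL ANALYSIS

*4.1. Preservation of the Geometry*

**Proposition 1.** *For every stream and all estimates satisfying (1), the vectors in (6) exist and the images (7) are $\epsilon$-faithful.*

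Nothing in this proposition depends on $d$, so it holds for streams in any Hilbert space. Adding the memory engine gives the upper bound.

**Theorem 1.** *There is an embedder with dimension at most $Q\log n$ and memory at most $Qn\log^9(nd)$ that is $\epsilon$-faithful with probability at least $1-1/n$ against every adversary.*

*4.2. Memory Requirements*

**Theorem 2.** *Let $d\ge Cm$ and $n\ge C(S+m)$. There is one adversary against which every embedder with dimension $m$ and memory $S$ is $\frac1{50}$-faithful with probability at most $\frac1{100}$.*

For fixed $\epsilon\le1/50$, $d\ge C\log n$, large $n$ and success probability $2/3$, we obtain the following picture.

| Dimension | Optimal memory |
|---|---|
| $m<c\log n$ | no embedder exists |
| $Q\log n\le m\le c\min(n,d)$ | between $cn$ and $Qn\log^9(nd)$ bits |
| $m\ge\min(d,Cn/\epsilon^2)$ | zero |

The outer rows are elementary. For the first, $n$ unit vectors with pairwise inner products at most $1/2$ must have separated images in a bounded ball. For the last, use the identity or a secret Gaussian matrix. Each new Gram–Schmidt direction of the stream then has an independent Gaussian image, so the singular values on the span of the stream are $1\pm O(\sqrt{n/m})$.

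Without randomness, the embedder must store essentially the whole stream.

**Theorem 3.** *There is a deterministic $\epsilon$-faithful embedder with dimension at most $Q\log n$ and memory $O(nd\log Q)$. If $d\ge Cm$, every deterministic $\frac1{50}$-faithful embedder with dimension $m$ has memory at least $cnd$.*

*4.3. Relative Error*

Additive error says little about documents that are very close to each other. The selector also lets us control all scales at once.

**Theorem 4.** *Let $0<\alpha<1$. There is a deterministic online rule, with unrestricted memory, that maps any $n$ points of a Hilbert space to $\mathbb R^m$ so that*

$$(1-\epsilon)\|x_a-x_b\|^\alpha\le\|y_a-y_b\|\le(1+\epsilon)\|x_a-x_b\|^\alpha\qquad\text{for all }a,b.$$

*Here $m\le\exp\exp\big((C^{\log^*n}/\epsilon)^{C_\alpha}\big)\log n$, and $C_\alpha$ depends only on $\alpha$.*

*4.4. Effect on the Classification Performance*

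In a clashing system, prototypes start at zero and follow updates $p_i\leftarrow(1-\lambda)p_i+\lambda y_t$ with $\lambda\in[0,1]$. Let $\bar p_i$ result from the same updates with $x_t$ in place of $y_t$.

**Corollary 1.** *Consider an $\epsilon$-faithful run, with update weights chosen in any way. If $\|x_a-\bar p_j\|^2-\|x_a-\bar p_i\|^2>8\epsilon$ for every $j\ne i$, then $p_i$ is the prototype nearest to $y_a$.*

Lemma 2 of Ñanculef et al. (2016) reaches this conclusion with high probability for a document independent of the hash function, under a bound on its largest coordinate. Corollary 1 needs neither condition, allows any number of labels, and covers weights that depend on the mistakes of the classifier.

## 5. ADDITIONAL RELATED WORK

*Online Metric Embeddings.* Newman and Rabinovich (2020) and Bhore et al. (2024) study the distortion of online embeddings of general metrics against adaptive adversaries. Our input is already Euclidean, and the resources at stake are dimension and memory. Changing a map slowly along a logarithmic scale, as in (2) and (3), follows the spirit of the spirals of Mahabadi et al. (2018). The assembly of scales in Theorem 4 is due to Assouad (1983), in the form used by Gottlieb and Krauthgamer (2011).

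*Stable Selection.* Lemma 2 adapts the recursion for private interior points of Beimel et al. (2013) and Bun et al. (2015). A related recursion gives the reproducible median of Impagliazzo et al. (2022). We prove the deterministic version with small support that we need.

*Robust Sketches.* Lemma 3 is an inner-product version of the estimator–corrector–learner method of Gribelyuk et al. (2026). Its proof uses the union bound over computation paths of Ben-Eliezer et al. (2020). Lemma 4 is the halving algorithm (see Littlestone, 1988). The attacks cited in section 1.1.2 observe only estimates and require linearity. The attack of Theorem 2 observes the images and applies to every algorithm with small memory.

## 6. CONCLUSIONS

*Contributions.* At fixed accuracy, feedback has almost no effect on the dimension needed for online embedding, but it has a large effect on memory. Any substantial dimension reduction needs memory linear in the length of the stream. One embedder is nearly optimal in both resources.

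*Practical Implications and Future Work.* We do not know whether the dependence on $\log^*n$ is necessary. The doubly exponential dependence on $\epsilon$ and the running time have not been optimized, and Theorem 4 does not cover $\alpha=1$. Finally, our attack uses dense signed vectors, so streams restricted to short documents may admit cheaper solutions.

## APPENDIX (PROOFS)

*Proof.* (Lemma 1). We first use exact inner products. Fix $t<a$. Let $V_j\in[0,1]$ be the value of (2), with minimizer $\lambda^j$, fit $p^j=\sum_i\lambda^j_ix_i$ and residual $r^j=x_a-p^j$. Put $P^*_t(a)=(p^1,\dots,p^R)$, and $P_t^*(a)=x_a$ for $t\ge a$.

Comparison with $\lambda=0$ gives $\|\lambda^j\|_1\le2^{j-1}$. The optimality conditions give

$$|\langle r^j,x_i\rangle|\le2^{-j}\quad(i\le t),\qquad\langle r^j,p^j\rangle\ge0. \tag{8}$$

In particular $\|p^j\|\le1$. Using $\lambda^j$ in problem $j+1$ gives $V_j-V_{j+1}\ge2^{-j}\|\lambda^j\|_1$, and therefore

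$$\sum_j2^{-j}\|\lambda^j\|_1\le1. \tag{9}$$

Both (8) and (9) also hold for $t\ge a$, with $r^j=0$ and $\lambda^j=e_a$. Applying (8) to $b$ at time $t$ and (9) to $a$ at time $s\le t$ yields

$$|\langle P^*_s(a),x_b-P^*_t(b)\rangle|\le1/R.$$

If $I$ precedes $J$, the inner product of the exact increments of $a$ over $I$ and of $b$ over $J$ is a signed sum of four such terms. Its absolute value is at most $4/R$.

Now define $P_t(a)$ by minimizing (2), written with $\tilde G$, over $\|\lambda\|_1\le2^R$. This gives (1). On that set the objective changes by at most $\delta(1+2^R)^2\le1/(4R^2)$. By the optimality of $\lambda^j$, the exact objective at any $\lambda$ is at least $V_j+\|\sum_i\lambda_ix_i-p^j\|^2$. Hence $\|P_t(a)-P^*_t(a)\|\le1/R$, and property (2) follows.

Let $e(t)$ be the estimate of $\|P_t(a)\|^2$ obtained from $\tilde G$, clipped to $[0,1]$. Its error is $O(1/R)$. Put $E(t)=\max_{s\le t}e(s)$ and

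$$\mu_a\{t\}=E(t)-E(t-1)+\mathbf 1[t=a].$$

Property (2), applied to $(0,s]$ and $(s,t]$, gives

$$\|P_t(a)\|^2=\|P_s(a)\|^2+\|\Delta_a((s,t])\|^2+O(1/R).$$

It follows that $E(t)=\|P_t(a)\|^2+O(1/R)$. Substituting this back proves (3). □

*Proof.* (Lemma 2). For $n\le4$, let $\pi(F)$ be the distribution $F$ itself and take $K=8$.

For $n\ge5$ let $h=\lceil\log n\rceil$, so that $h+1<n$. By induction we have a map $\pi'$ with constant $K'$ on $\{0,\dots,h\}$. Let $\nu$ be the measure with distribution function $F$. A *$k$-block* is a nonempty set $(i2^k,(i+1)2^k]\cap[n]$. Let $M(k)$ be the largest mass of a $k$-block. Then $M$ is nondecreasing, $M(h)=1$ and $M(k)\le2M(k-1)$. Define a distribution function on $\{0,\dots,h\}$ by

$$F^\flat(k)=\min\{1,(8M(k)-1)_+\}.$$

Let $k$ be an atom of $\pi'(F^\flat)$. By property (1), $M(k)>1/8$, and either $k=0$ or $M(k-1)<1/4$. In the latter case $M(k)<1/2$. In both cases every $k$-block $[l,r]$ satisfies $\nu[1,l]+\nu[r,n]\ge1/2$. Put

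$$\omega_k=\sum_{k\text{-blocks }[l,r]}\big(\nu[l,r]-\tfrac1{16}\big)_+\big(\nu[1,l]\,e_l+\nu[r,n]\,e_r\big).$$

This measure has mass at least $1/32$ and at most $30$ atoms. Each atom has positive $\nu$-mass weakly to its left and weakly to its right. Define

$$\pi(F)=\sum_k\pi'(F^\flat)_k\,\frac{\omega_k}{\|\omega_k\|_1}.$$

Property (1) holds with $30K'$ atoms.

Let $\beta=\|F-F'\|_\infty$. Interval masses differ by at most $2\beta$, so the two mixing vectors differ by at most $16K'\beta$ in $\ell_1$. Consider a level $k$ used by both. At most $60$ coefficients in $\omega_k$ or $\omega_k'$ are nonzero, and each changes by at most $3\beta$. After normalization, the two measures differ by at most $2\cdot32\cdot180\beta$. Hence

$$\|\pi(F)-\pi(F')\|_1\le(16K'+11520)\beta.$$

So $K=2^{11}K'$ works. The recursion has depth $O(\log^*n)$. □

*Proof.* (Proposition 1). *Step 1: the vectors $\Phi_a$ preserve inner products.* Fix $a,b$. Let $\mathcal P$ be the common refinement of their pieces. It has $L\le2^{D+3}$ intervals. Since $x_a=\sum_{I\in\mathcal P}\Delta_a(I)$,

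$$\langle x_a,x_b\rangle-\langle\Phi_a,\Phi_b\rangle=\sum_{I,J\in\mathcal P}\big(1-\langle w_a(I),w_b(J)\rangle\big)\langle\Delta_a(I),\Delta_b(J)\rangle. \tag{10}$$

The first factors lie in $[0,1]$. By Lemma 1(2), the terms with $I\ne J$ total $O(L^2/R)$ in absolute value.

Call $I\in\mathcal P$, with left endpoint $t$, *$a$-light* if

$$1+N_b[t,s]>\Lambda(1+N_a[t,s])\quad\text{for some }s\ge t.$$

The least such $s$ is an atom of $N_b$. So the window $W=[t,s]$ is a union of intervals of $\mathcal P$ that includes $I$, and $N_b(W)\ge1$. Consequently

$$2^D\mu_a(W)\le1+N_a(W)\le2N_b(W)/\Lambda.$$

Take the window of the leftmost $a$-light interval, then the window of the leftmost one not yet covered, and so on. These windows are disjoint, and $N_b$ has mass at most $2^{D+1}$. Hence the $a$-light intervals have total $\mu_a$-mass at most $4/\Lambda$. This is the usual covering argument for the one-sided maximal inequality.

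By Cauchy–Schwarz and Lemma 1(3), the diagonal terms of the $a$-light intervals total $O(\sqrt{1/\Lambda+L/R})$. The same holds for the $b$-light intervals, defined symmetrically.

Intervals beyond $\min(a,b)$ contribute nothing to the diagonal. For any remaining interval, with left endpoint $t$, definition (3) gives $\|F_{a,t}-F_{b,t}\|_\infty\le(\log\Lambda)/D$. Using $\sqrt{pq}\ge\min(p,q)$ and Lemma 2,

$$1-\langle w_a(I),w_b(I)\rangle\le\tfrac12\|\pi(F_{a,t})-\pi(F_{b,t})\|_1\le K(\log\Lambda)/D.$$

Also $\sum_I\|\Delta_a(I)\|\|\Delta_b(I)\|\le2+CL/R$. So the absolute value of (10) is

$$O\Big(\frac{L^2}R+\sqrt{\frac1\Lambda+\frac LR}+\frac{K\log\Lambda}D\Big),$$

which is at most $\epsilon/2$ when $C_1$ is large.

*Step 2: condition (6) can be met.* At round $s$, apply a Gaussian matrix $A$ with $m$ rows to the vectors $u_{s,j,i}$, which have norm at most one. An earlier vector $v$ is fixed and has $\|v\|^2\le2$ by (6). Thus $\langle Au_{s,j,i},v\rangle$ is a centred Gaussian variable of variance at most $2/m$. Inner products between two new vectors are controlled by Fact 1. There are at most $(Rn^2)^2$ pairs, so with positive probability all these inner products are within $\delta$ of those of the corresponding $u$'s. By (1), this implies (6). A solution therefore exists, and the system can choose one using only $\tilde G$ and its earlier choices.

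*Step 3: conclusion.* For any solutions of (6), the inner products of the $v$'s are within $3\delta$ of those of the $u$'s. By (5) and (7),

$$|\langle y_a,y_b\rangle-\langle\Phi_a,\Phi_b\rangle|\le3\delta B^2\le\epsilon/2.\qquad\square$$

*Proof.* (Lemma 3). Let $h=\lceil\log n\rceil$, $\theta=\delta/(8h)$ and $M=\lceil4/\theta^2\rceil$. All matrices below are independent sign matrices from Fact 1, with accuracy $\theta/4$ and $\log(1/p)=CM\log(n/\theta)$.

*The structure.* It is a chain of nodes. A node of height $\ell$ has a target vector $z$ and a matrix $A$. It stores $Az$ and answers at most $2^\ell$ queries. The root has height $h$ and the given target. A node of height zero returns $\langle Az,Ax\rangle$.

A node of positive height starts with $w=0$ and draws the matrices of $M+2$ future children. It keeps the images of $w$ under these matrices and under $A$, but does not store $w$. On a query $x$ it acts as follows.

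1. While some $u\in\{x,-x,-w/4\}$ passes the test $\langle A(z-w),Au\rangle>2\theta$, it replaces $w$ by $w+\theta u$. All images are updated by linearity.
2. If it has no child, or $w$ has changed, or its child has answered $2^{\ell-1}$ queries, it discards all its descendants and creates the next child, with height $\ell-1$ and target $w$.
3. It passes $x$ to its child and returns the answer.

The structure aborts if a node attempts more than $M$ updates. A node thus creates at most $M+2$ children: the first, at most $M$ after changes, and at most one after a child expires.

Numbers are stored with $O(\log(nd/\delta))$ bits, so that rounding changes each computed inner product by at most $\theta/2$. There are $h+1$ active nodes, each holding $O(M)$ seeds and $O(M)$ images with $O(M^2\log(n/\theta))$ entries. This gives the stated size.

*Accuracy.* Suppose that every pair of vectors evaluated by a node satisfies the conclusion of Fact 1. Consider a node with $\|z\|\le2$. As long as $\|z-w\|\le2$, we have $\|u\|\le1$, and each test has error at most $\theta$. An update then has $\langle z-w,u\rangle\ge\theta$ and decreases $\|z-w\|^2$ by at least $\theta^2$. So $\|z-w\|\le2$ persists and there are at most $M$ updates.

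When the loop ends,

$$|\langle z-w,x\rangle|\le3\theta,\qquad\langle z-w,w\rangle\ge-12\theta.$$

The second inequality gives $\|w\|^2\le\|z\|^2+24\theta$. By induction, every target has squared norm at most $1+24\theta h\le4$. The first inequality, summed down the chain, bounds the final error by $3\theta h+\theta\le\delta$.

*Adaptivity.* Index the possible nodes by the complete $(M+2)$-ary tree of depth $h$, and regard all matrices as drawn in advance. Fix one node and all randomness other than its matrix $A$, including that of the adversary.

A node of height zero evaluates one pair, which does not depend on $A$. Any other node performs at most $T=3(n+M+1)$ tests, of which at most $M+1$ are positive. The pair in each test depends on $A$ only through the earlier outcomes at this node. So all its pairs belong to a set of size at most $(T+1)^{M+2}$ that does not depend on $A$. A union bound over this set and over the at most $(M+2)^{h+1}$ nodes gives failure probability at most $n^{-2}$. □

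*Proof.* (Lemma 4). By Fact 1, any $n$ vectors in the unit ball can be mapped to $O(\delta^{-2}\log n)$ dimensions with inner-product error $\delta/6$. Round the images to a $\delta/24$-net of the ball of radius two. This gives a fixed family $\mathcal G$ of matrices, with $\log|\mathcal G|=O(\delta^{-3}n\log n)$, some member $G^*$ of which is within $\delta/3$ of the true Gram matrix in every entry.

Keep a set of candidates, initially $\mathcal G$. When an entry arrives, compare its input estimate with a median of that entry over the candidates. If the median exceeds the input by more than $2\delta/3$, discard all candidates whose entry is at least the median. Act symmetrically if it is too small. Record the position and the direction, and repeat. When the median is within $2\delta/3$ of the input, output it as $\tilde G_{ia}$.

The matrix $G^*$ is never discarded, and each record removes at least half of the candidates. So there are at most $\log|\mathcal G|$ records of $O(\log n)$ bits each. Replaying them recovers all outputs. □

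*Proof.* (Theorem 1). Build the structure of Lemma 3, with accuracy $\delta/3$, for each document on arrival. At round $a$, query all earlier structures with $x_a$ and compute $\|x_a\|^2$ directly. Pass the results to Lemma 4. Then recover $\tilde G$ from the record and rerun the deterministic construction of sections 3.1–3.3 to obtain $y_a$. If a structure aborts or the record overflows, output zero.

For each structure, the rest of the system together with the adversary is an adaptive source of queries. So all structures are accurate with probability at least $1-1/n$, and Proposition 1 applies. The state consists of the structures and the record, and section 3.5 gives the stated bounds. □

*Proof.* (Theorem 2). Fix the random string and the initial state. We give an attack that does not depend on them, has length $O(S+m)$, and succeeds with probability at least $0.04$. Repeating it $120$ times with fresh coins proves the theorem.

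Replace by zero any output whose squared norm exceeds $M^2:=1.02$. This does not affect faithful runs. We work in $k=C_2m\le d$ coordinates and put $N=C_3(S+k)$, for large constants $C_2,C_3$. Matrix norms and inner products are Frobenius.

*The attack.* Draw independent standard Gaussian vectors $g_1,\dots,g_{2N}\in\mathbb R^k$ and present $x_i=g_i/\|g_i\|$. Let $\Pi$ be the orthogonal projection onto the kernel of

$$\hat A=\frac1N\sum_{i\le N}y_ig_i^{\top}.$$

Its rank is at least $k-m$. Put $\Pi_i=\mathrm{Id}$ for $i\le N$ and $\Pi_i=\Pi$ for $i>N$. Independently draw a uniform index $J\in[2N]$, a uniform sign $\xi$ and a standard Gaussian vector $z$. Present $x'=g'/\|g'\|$, where

$$g'=\xi\Big(\tfrac12\Pi_Jg_J+\big(\mathrm{Id}-\tfrac14\Pi_J\big)^{1/2}z\Big).$$

Let $y'$ be its image and set $\Gamma=\xi(\langle x_J,x'\rangle-\langle y_J,y'\rangle)$. We show that $\mathbb E\Gamma\ge0.1$. Since $|\Gamma|\le2.02$, this gives $\Pr(\Gamma>0.02)\ge0.04$.

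*A typical document is forgotten.* Write $y_i=f_i(g_i)$, where the function $f_i$ is determined by $g_{<i}$. The projection $\Pi_i$ is also determined by $g_{<i}$. Write $y'=f'(g')$, where $f'$ is determined by the state $\sigma$ after round $2N$. The chain rule for mutual information gives

$$\sum_iI(g_i;\sigma\mid g_{<i})\le S.$$

Let $g$ be a fresh standard Gaussian vector. By Pinsker's inequality, the laws of $(J,g_{<J},\sigma,g_J)$ and $(J,g_{<J},\sigma,g)$ are at total variation distance $O(\sqrt{S/N})$. Now $\Gamma$ is a bounded function of this tuple and of the independent pair $(\xi,z)$. So replacing $g_J$ by $g$ in $x_J$, $y_J$ and $g'$ changes $\mathbb E\Gamma$ by $O(\sqrt{S/N})$. We make this replacement from now on.

*The original inner product.* Given $g_1,\dots,g_{2N}$, $J$ and $\xi$, the vectors $g,g'$ are standard Gaussian with cross-covariance $\xi\Pi_J/2$. Since $\mathbb E\big|\|g\|\|g'\|/k-1\big|=O(k^{-1/2})$,

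$$\mathbb E\,\xi\langle x_J,x'\rangle\ge\tfrac12(1-m/k)-O(k^{-1/2}). \tag{11}$$

*The embedded inner product.* Let $A_i=\mathbb E_g[f_i(g)g^\top]$ and $A'=\mathbb E_g[f'(g)g^\top]$ be the degree-one Hermite coefficients. Let $b$ be the $L^2$ norm of the part of $f'$ of degree at least three. By Parseval's identity, $\|A_i\|\le M$ and $\|A'\|^2+b^2\le M^2$.

Expand $f_J$ and $f'$ in normalized product Hermite polynomials, in an eigenbasis of $\Pi_J$. Distinct polynomials of $g$ and $g'$ are uncorrelated. A polynomial of degree $r$ has correlation $(\xi/2)^r$ or zero with itself. Multiplying by $\xi$ and averaging removes the even degrees, so

$$\mathbb E_{g,z,\xi}\,\xi\langle f_J(g),f'(g')\rangle\le\tfrac12\langle A_J\Pi_J,A'\rangle+\tfrac18Mb. \tag{12}$$

Let $U$ and $V$ be the averages of $A_i$ over the first and the second half. The average of $A_J\Pi_J$ over $J$ is $(U+V\Pi)/2$. Since $\hat A\Pi=0$ and $U(\mathrm{Id}-\Pi)$ is orthogonal to $V\Pi$,

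$$\|U+V\Pi\|\le\sqrt2M+\|U-\hat A\|.$$

The matrices $y_ig_i^\top-A_i$ of the original run are martingale differences, so $\mathbb E\|U-\hat A\|^2\le M^2k/N$. By Cauchy–Schwarz,

$$\tfrac{\sqrt2}4\|A'\|+\tfrac18b\le M\sqrt{\tfrac18+\tfrac1{64}}=\tfrac38M.$$

Averaging (12) therefore gives

$$\mathbb E\,\xi\langle y_J,y'\rangle\le\tfrac38M^2+O(\sqrt{k/N})=0.3825+O(\sqrt{k/N}).$$

Together with (11), this proves $\mathbb E\Gamma\ge0.1$ in the actual attack when $C_2$ and $C_3$ are large. □

*Proof.* (Theorem 3). For the upper bound, store each document rounded to a $\delta/2$-net of the unit ball. This takes $O(d\log(1/\delta))$ bits per document and provides (1). Apply Proposition 1.

For the lower bound, take $2^{cd}$ unit vectors with pairwise inner products at most $1/2$, and consider all streams of $n-1$ of them. Partition the ball of radius $1.1$ in $\mathbb R^m$ into $2^{O(m)}$ cells of diameter at most $1/5$. If $S<(n-1)(cd-O(m))$, two different streams end in the same state and have their outputs in the same cells.

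Suppose they differ at position $i$, with documents $x_i,x_i'$ and images $y_i,y_i'$. Append $x_i$ to both. It receives the same image $y$ in both runs. Faithfulness requires $\langle y,y_i\rangle\ge0.98$ and $\langle y,y_i'\rangle\le0.52$. But these numbers differ by at most $1.1/5$, a contradiction. □

*Proof.* (Theorem 4). *Step 1: a Lipschitz embedding at one scale.* Let $0<\tau<1$ and let $g_1,\dots,g_n$ be a stream in the unit ball of a Hilbert space. We construct, online, vectors $z_a$ in dimension $Q(n,\tau^2/4)\log n$ with

$$\big|\|z_a-z_b\|-\|g_a-g_b\|\big|\le15\tau,\qquad\|z_a-z_b\|\le13K\|g_a-g_b\|. \tag{13}$$

Proposition 1, with accuracy $\tau^2/4$, gives images $\hat y_a$ whose distances are correct within $\tau$. Maintain a net by keeping each point at distance at least $\tau$ from those already kept. On the net, $g_i\mapsto\hat y_i$ is $2$-Lipschitz. Let $T_t$ be a $2$-Lipschitz extension of this map from the net at round $t$, given by Fact 2. Define

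$$F_a(t)=\Big(1-\tau^{-1}\min_{i\le t}\|g_a-g_i\|\Big)_+,\qquad\pi_a=\pi(F_a),\qquad z_a=\sum_t\pi_a(t)\,T_t(g_a).$$

Since $F_a(t)=1$ for $t\ge a$, the vector $z_a$ is determined at round $a$.

If $\pi_a(t)>0$, then $F_a(t)>0$, so some net point of round $t$ lies within $2\tau$ of $g_a$. Hence $\|T_t(g_a)-\hat y_a\|\le4\tau+3\tau$. This gives $\|z_a-\hat y_a\|\le7\tau$ and the first bound in (13). It also gives the second when $r:=\|g_a-g_b\|\ge\tau$.

For $r<\tau$, write

$$z_a-z_b=\sum_t\pi_b(t)\big(T_t(g_a)-T_t(g_b)\big)+\sum_t\big(\pi_a(t)-\pi_b(t)\big)\big(T_t(g_a)-\hat y_a\big).$$

On the support of either distribution, $\|T_t(g_a)-\hat y_a\|\le11\tau$. Moreover $\|F_a-F_b\|_\infty\le r/\tau$. Lemma 2 bounds the total by $2r+11Kr$, which proves (13).

*Step 2: combining the scales.* The Gaussian kernel is positive definite, so there is a map $g$ into the unit sphere of a Hilbert space with $\|g(x)-g(x')\|=\psi(\|x-x'\|)$, where $\psi(r)^2=2(1-e^{-r^2})$. Let $q=1+\epsilon$ and

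$$\beta_k(r)=q^{\alpha k}\psi(r/q^k),\qquad Z(r)=\Big(\sum_{k\in\mathbb Z}\beta_k(r)^2\Big)^{1/2}.$$

The function $Z$ is increasing, $Z(qr)=q^\alpha Z(r)$ and $Z(1)\ge1$. Hence $Z(r)/Z(1)$ lies between $r^\alpha/q$ and $qr^\alpha$.

For each $k\in\mathbb Z$, apply Step 1 to the stream $g(x_a/q^k)$ to obtain $z_a^k$. With $p=2h+1$, for an integer $h$ chosen below, output

$$y_a=\frac1{Z(1)}\bigoplus_{j=0}^{p-1}\ \sum_{k\equiv j\ (\mathrm{mod}\ p)}q^{\alpha k}(z_a^k-z_1^k).$$

Equal points receive equal images by (13). Fix a pair at distance $r>0$. Let $q^{k_0}\le r<q^{k_0+1}$, $\gamma=\min(\alpha,1-\alpha)$ and $\xi_k=q^{\alpha k}(z_a^k-z_b^k)$. From $\psi(u)\le\sqrt2\min(1,u)$ and (13),

$$\beta_k(r)\le3r^\alpha q^{-\gamma|k-k_0|},\qquad\|\xi_k\|\le13K\beta_k(r).$$

So all the series converge absolutely. We can also choose $h$, independently of the pair, with $q^h\le(K/\epsilon)^{O_\alpha(1)}$ and

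$$\sum_{|k-k_0|>h}\big(\|\xi_k\|+\beta_k(r)\big)\le\epsilon r^\alpha.$$

The other $p$ indices lie in distinct blocks of the direct sum. For each of them, (13) gives $|\|\xi_k\|-\beta_k(r)|\le15\tau q^hr^\alpha$. Taking $\tau=\epsilon/(15pq^h)$, we obtain

$$\big|Z(1)\|y_a-y_b\|-Z(r)\big|\le2\epsilon r^\alpha.$$

Thus $\|y_a-y_b\|=(1\pm3\epsilon)r^\alpha$. The dimension is at most $p\,Q(n,\tau^2/4)\log n$, and both $p$ and $1/\tau$ are at most $(K/\epsilon)^{O_\alpha(1)}$. Replacing $\epsilon$ by $\epsilon/3$ finishes the proof. □

*Proof.* (Corollary 1). The vector $x_a-\bar p_j$ is a combination of documents with coefficients of $\ell_1$ norm at most two, and $y_a-p_j$ is the same combination of their images. Their squared norms therefore differ by at most $4\epsilon$. Apply this to $i$ and to each $j\ne i$. □
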